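# The Detection Limit of the Universal Threshold for Total Variation Denoising of Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal threshold of Sardy and Monajemi is the smallest penalty at which total variation (TV) denoising turns pure noise into a constant with a prescribed probability. On an $N\times N$ image it grows like $(\log N)^{3/4}$. We determine, up to absolute constants, which objects it erases. We consider anisotropic TV, Gaussian noise of known variance, and the exact quantile as threshold. At a fixed level, an object of area $\ell^2\le N^2/2$ and perimeter $O(\ell)$ is recovered with vanishing relative risk if and only if its total signal to noise ratio is of larger order than $1+\log^{3/4}(N/\ell)$. No deterministic threshold that removes pure noise as reliably improves this order. For nonnegative images supported in the center of the frame, we characterize detection by an explicit maximum over squares. Large objects are thus found at the parametric rate although the threshold diverges, a property that is lost if the threshold is inflated by any fixed factor.

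## 1 Introduction

Let $f$ be an image on the $M=N^2$ pixels of the square $Q=[0,N]^2$, observed as

$$\mathbf y_p=f_p+\sigma\xi_p,\qquad p\in Q, \tag{1}$$

where the $\xi_p$ are independent standard Gaussian variables and $\sigma$ is known. The anisotropic form of TV denoising (Rudin et al., 1992) estimates $f$ by

$$\hat f_\lambda=\arg\min_u\ \tfrac12\|\mathbf y-u\|_2^2+\lambda\|Bu\|_1, \tag{2}$$

where $Bu$ lists the differences of $u$ between adjacent pixels.

Sardy and Monajemi (2016) choose $\lambda$ so that $\hat f_\lambda$ is constant with probability $1-\alpha$ when $f$ is constant. They call this value the universal threshold, and lower it in a second step according to the number of pieces in the first fit. For images they evaluate it by simulation. At fixed $\alpha$ its order is $\sigma(\log N)^{3/4}$, by the theorem of Leighton and Shor (1989) in the Gaussian form given by Ding and Wirth (2023). For an isotropic continuum version of the underlying maximum, Cheng et al. (2026) proved that the leading constant exists and that the fluctuations tend to zero.

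Less is known about the signal that is removed together with the noise. A square of side $\ell$ and contrast $\mu$ has total signal to noise ratio $\mu\ell/\sigma$. Treating signal and noise separately shows that it survives when $\mu\ell$ exceeds a multiple of $\lambda$. This asks for a ratio of order $(\log N)^{3/4}$, whatever the size of the square. The error bounds of Hütter and Rigollet (2016) and of Zhang (2026) use thresholds of at least this order and contain a bias that grows with $\lambda$.

The question is also one of power, since checking whether a thresholded estimate is trivial is a test (Sardy, 2013). Green et al. (2024) studied a two-sample TV test of this kind. They proved it minimax in dimensions three and higher, with a logarithmic gap in the plane.

We show that the ratio needed is of order $1+\log^{3/4}(N/\ell)$, for a fixed level $\alpha\le1/2$ and a square in the center of the frame. The lower bound applies to every deterministic threshold with the same guarantee under pure noise, and to the two-step procedure started from the exact quantile. The matching upper bound removes the logarithm altogether for large objects. Both follow from one fact: by bending at small scales, an edge collects enough noise to pay most of its penalty, and at the universal threshold the unpaid part can be determined at every scale.

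The bending of edges is the mechanism behind the constructions of Leighton and Shor and of Ding and Wirth. It is analyzed scale by scale by Otto et al. (2025) and Cheng et al. (2026). The picture of a surface tension that decreases with scale until it vanishes comes from the physics of the random field Ising model (Binder, 1983; Grinstein and Ma, 1983). Our contribution is a two-sided estimate of this tension at the exact quantile, valid up to scales where it is of smaller order than $\lambda$, together with its statistical consequences.

Section 2 defines the effective threshold and states that estimate. Section 3.1 gives the detection limit, Section 3.2 a risk bound, and Section 3.3 examples. Section 4 concludes. The proofs are in the appendices.

## 2 Dual formulation and effective threshold

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $N$ is larger than an absolute constant. Squares and rectangles have vertices in $\mathbb Z^2$ and sides parallel to the axes. Distances are in the sup-norm. A bar denotes the mean over $Q$.

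By duality, the smallest threshold that gives a constant fit is

$$\Lambda(\mathbf y)=\min\{\|w\|_\infty:\ B^{\rm T}w=\mathbf y-\bar{\mathbf y}\}=\max_{u\text{ nonconstant}}\frac{\langle \mathbf y,u-\bar u\rangle}{\|Bu\|_1}. \tag{3}$$

This is a norm on images of mean zero, so $\Lambda(\sigma\xi)$ has a continuous distribution function, strictly increasing on $[0,\infty)$.

**Definition 1** (Sardy and Monajemi, 2016). The *universal threshold* $\lambda_{N,\alpha}$ is the solution of $\mathbb P(\Lambda(\sigma\xi)\le\lambda_{N,\alpha})=1-\alpha$.

We allow any level $\alpha\in(0,1/2]$, possibly depending on $N$, and write $\hat f$ for the estimate at $\lambda_{N,\alpha}$. With $\Phi$ the Gaussian distribution function, put

$$z=\Phi^{-1}(1-\alpha),\qquad \psi(\ell)=1+z+\log_2^{3/4}(N/\ell),\quad 1\le\ell\le N. \tag{4}$$

To measure the price of an edge that may bend, extend $\xi$ independently to all pixels of the plane. A *chain* $\gamma$ is a finite real combination of oriented unit edges of $\mathbb Z^2$, where reversing an edge changes its sign. Its length $|\gamma|$ is the sum of the absolute values of its coefficients. For a finitely supported image $u$, let $\partial u$ be the sum of the counterclockwise pixel boundaries weighted by $u$. Then $\gamma+\partial u$ is a deformation of $\gamma$ that sweeps the signed region $u$. Its *cost* is

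$$e(\gamma;u)=\lambda_{N,\alpha}\,|\gamma+\partial u|-\sigma\langle\xi,u\rangle .$$

**Definition 2.** Let $I$ be an oriented horizontal or vertical lattice segment of length $r=2^k$, where $k\ge0$ is an integer. Let $D(I)$ be the minimum of $e(I;u)$ over all $u$ supported within distance $r$ of $I$ with $\|u\|_2\le r/8$. The *effective threshold* at scale $2^k$ is $\tau_k=\mathbb E D(I)/r$.

By translation and rotation invariance, $\tau_k$ does not depend on $I$. Taking $u=0$, and adding the deformations of the two halves of a segment, shows that $\lambda_{N,\alpha}\ge\tau_0\ge\tau_1\ge\cdots$.

**Theorem 2.1.** *There is an absolute constant $C_1\ge10$ such that, for every $\alpha\in(0,1/2]$ and every $k$ with $1\le 2^k\le2^{-C_1}N$,*

$$c\,\sigma\psi(2^k)\le\tau_k\le C\sigma\psi(2^k).$$

*Moreover $c\,\sigma\psi(1)\le\lambda_{N,\alpha}\le C\sigma\psi(1)$.*

At a fixed level, the effective threshold thus falls from order $\sigma(\log N)^{3/4}$ at the pixel scale to order $\sigma$ at the largest scales.

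## 3 Denoising faint images

### 3.1 What does the universal threshold erase?

**Definition 3.** The *visibility* of an image $f$ is

$$\|f\|_\psi=\max_R\frac{\sum_{p\in R}|f_p|}{\sigma\,\ell_R\,\psi(\ell_R)},$$

where $R$ runs over the squares in $Q$ and $\ell_R$ is the side of $R$.

Without the weight $\psi$, this is the quantity by which Meyers and Ziemer (1977) characterized the nonnegative measures in the dual of the space of functions of bounded variation. The weight accounts for the noise.

**Theorem 3.1.** *Assume model (1) and $\alpha\in(0,1/2]$.*

*(a) For every image $f$ with $\|f\|_\psi\le c$,*

$$\mathbb P(\hat f\text{ is constant})\ \ge\ \Phi\big(z-C(1+z)\|f\|_\psi\big).$$

*(b) If $f$ is nonnegative, is supported in $[N/4,3N/4]^2$, and has $\|f\|_\psi\ge C$, then*

$$\mathbb P(\hat f\text{ is constant})\ \le\ \exp\big(-c(1+z)^2\|f\|_\psi^2\big).$$

Adding a constant background to $f$ changes neither probability. Since $\Phi(z)=1-\alpha$, part (a) says that an image of small visibility is erased almost as often as pure noise.

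Part (a) limits what other choices of threshold can achieve. A deterministic threshold that erases pure noise with probability at least $1-\alpha$ is at least $\lambda_{N,\alpha}$, so (a) holds for it too. It also holds for the two-step procedure of Sardy and Monajemi started at $\lambda_{N,\alpha}$. Indeed, a constant first fit has one connected component, so the second step keeps the same threshold.

### 3.2 Risk of the universal threshold

When the threshold dominates the noise, the standard bound on $\|\hat f-f\|_2^2$ has leading term $\lambda\|Bf\|_1$. For faint images, $\lambda$ can be replaced by an effective threshold.

**Theorem 3.2.** *Assume model (1) and $\alpha\in(0,1/2]$. For any image $f$, let $H=\max f-\min f$ and $\ell_f=\min\{N,\max\{1,\sigma/H\}\}$. Then*

$$\mathbb E\|\hat f-f\|_2^2\le C\sigma^2+C\sigma\,\psi(\ell_f)\,\|Bf\|_1 .$$

The length $\ell_f$ is the scale at which averaging brings the noise down to the contrast of the image. Together, the two theorems show that detection and recovery begin at the same order.

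**Corollary 3.3.** *Let $f=\mu\mathbf 1_A$, where $\mu>0$, the set $A$ has $\ell^2\in[1,N^2/2]$ pixels, and $\|B\mathbf 1_A\|_1\le P\ell$ with $P\ge1$. Let $\alpha\in(0,1/2]$ and $T=\mu\ell/(\sigma\psi(\ell))$. For every deterministic $\lambda\ge\lambda_{N,\alpha}$,*

$$\frac{\mathbb E\|\hat f_\lambda-f\|_2^2}{\|f\|_2^2}\ge c\min\{1,T^{-2}\}.$$

*For $\lambda=\lambda_{N,\alpha}$ and $T\ge1$, the same ratio is at most $CP\,T^{-1}\log_2^{3/4}(2T)$. Hence, for bounded $P$, the relative risk of $\hat f$ tends to zero if and only if $T\to\infty$.*

### 3.3 Examples

Let $f$ be a square of side $\ell$ and contrast $\mu$ inside $[N/4,3N/4]^2$. Then $T\le\|f\|_\psi\le C T$ (see Appendix D), so the detection limit is $\mu\ell/\sigma\asymp\psi(\ell)$.

- *Large objects.* If $\ell$ is a fixed fraction of $N$, the limit is $\mu\ell/\sigma\asymp1+z$. By the Neyman–Pearson lemma, no test of level $\alpha$ has power above $\Phi(\mu\ell/\sigma-z)$, even if it is told $f$. So TV is optimal up to a constant. Sardy and Monajemi take $\alpha$ of order $(\log N)^{-1/2}$, which gives the limiting contrast $\mu\asymp\sigma\sqrt{\log\log M/M}$.

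- *Small objects.* At a fixed level, a multiscale scan detects the square at a ratio of order $1+\sqrt{\log(N/\ell)}$ (Dümbgen and Spokoiny, 2001; Arias-Castro et al., 2005; see also (E1) in Appendix A). TV loses a factor of exact order $\log^{1/4}(N/\ell)$ against it.

- *No noise, or a larger threshold.* The Sobolev inequality (6) below gives $\Lambda(f)\le C\|f\|_2$. Hence every image with $\|f\|_2\le c\,\sigma\psi(1)$ is erased when it is observed without noise. At a fixed level, a large square with $1\ll\mu\ell/\sigma\ll(\log N)^{3/4}$ is therefore erased from clean data and recovered from noisy data, by the same estimator. Since $\Lambda(\mathbf y)\le\Lambda(\sigma\xi)+\Lambda(f)$, the threshold $(1+\varepsilon)\lambda_{N,\alpha}$ erases that square with probability at least $1-\alpha$, for any fixed $\varepsilon>0$ and large $N$.

## 4 Conclusions

At the exact quantile, planar TV treats a central object of one sign as a multiscale scan with weight $\psi$ would. This is optimal up to a constant for large objects. For small objects it loses the fourth root of a logarithm, and no deterministic threshold of the same level avoids the loss. The last example shows that a leading-order formula for the threshold does not by itself preserve this sensitivity.

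We have not made the constants explicit. The results do not cover an estimated $\sigma$ or a fitted approximation to the quantile. For images that change sign, we have not characterized detection, although Theorems 3.1(a) and 3.2 apply to them.

## Appendix A. Proof of Theorem 2.1

The lower bound on $\tau_k$ holds because cheaper edges would make the fit of pure noise nonconstant too often. For the upper bound we show that if straight edges are expensive, then all boundaries are, and the fit is constant too often.

### A.1 Notation and tools

In all the appendices $\sigma=1$, $\lambda=\lambda_{N,\alpha}$, $n=\log_2N$ and $\psi_k=\psi(2^k)$. For $\ell\le\ell'$, and for integers $i\le k$,

$$\psi(\ell')\le\psi(\ell)\le\psi(\ell')+\log_2^{3/4}(\ell'/\ell),\qquad \psi_i\le(1+k-i)\psi_k. \tag{5}$$

Write $\xi(A)=\sum_{p\in A}\xi_p$, and likewise $f(A)$. Let $V(u)=|\partial u|$ be the total variation of $u$ in the whole plane. For a rectangle $b$, let $V_b(u)$ count only the differences inside $b$. Let $\bar u_b$ be the mean of $u$ on $b$, and put $\omega_b(u)=\|(u-\bar u_b)\mathbf 1_b\|_2$. The discrete Sobolev, trace and Poincaré inequalities give

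$$\|u\|_2\le V(u),\qquad V\big((u-\bar u_b)\mathbf 1_b\big)\le CV_b(u)\quad\text{for a square }b. \tag{6}$$

The second bound remains true for a weighted mean whose weights are within a factor $4$ of each other.

We use four published results.

- **(F1)** If $F(\xi)$ is $L$-Lipschitz, each of the events $\pm(F-\mathbb EF)>Lt$ has probability at most $e^{-t^2/2}$. The distance from $\xi$ to a set of probability at least $1/2$ exceeds $t$ with probability at most $e^{-t^2/2}$ (see Ledoux, 2001).
- **(F2)** For a convex set $\mathcal A$, the map $f\mapsto\Phi^{-1}(\mathbb P(\xi+f\in\mathcal A))$ is concave (Ehrhard, 1983).
- **(F3)** For a symmetric convex set $\mathcal A$ and a symmetric slab $\mathcal A'$, we have $\mathbb P(\xi\in\mathcal A\cap\mathcal A')\ge\mathbb P(\xi\in\mathcal A)\,\mathbb P(\xi\in\mathcal A')$ (Khatri, 1967; Šidák, 1967).
- **(F4)** Let $G_K=\max_A|\xi(A)|/V(\mathbf 1_A)$ over nonempty sets $A$ of pixels in $[0,K]^2$. For $K\ge2$, $c\log^{3/4}K\le\mathbb EG_K\le C\log^{3/4}K$ (Ding and Wirth, 2023, Theorem 1.6, Proposition 2.2 and equation (11) of the arXiv version).

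In (F4) it makes no difference whether $A$ is required to be connected. By the coarea formula, $G_K$ is also the maximum of $\langle\xi,u\rangle/V(u)$ over $u\neq0$ supported in $[0,K]^2$. By (6) it is $1$-Lipschitz.

Put $t_\alpha=z+3$. Since $\alpha\ge\Phi'(z+1)$, we have $e^{-t_\alpha^2/2}\le\alpha/20$. By (6), $\Lambda(\xi)\le CG_N$, so (F1) and (F4) give

$$\lambda\le C\psi_0. \tag{7}$$

For a rectangle $b\subset Q$ define the *slack*

$$\mathcal E^f_b(u)=\lambda V_b(u)-\sum_{p\in b}(\xi_p+f_p)(u_p-\bar u_b),\qquad \mathcal E_b=\mathcal E_b^0 .$$

By (3), $\hat f$ is constant if and only if $\mathcal E_Q^f(u)\ge0$ for all $u$.

Let $\Delta$ be the Euclidean distance from $\xi|_Q$ to the convex set $\{\Lambda\le\lambda\}$. By (F1), $\mathbb P(\Delta>t)\le e^{-t^2/2}$. Let $\eta=\xi(Q)/N$, which is standard Gaussian. For $u$ supported in $Q$,

$$-\Delta\|u\|_2\le\mathcal E_Q(u)\le\lambda V(u)-\langle\xi,u\rangle+|\eta|\,\|u\|_2 . \tag{8}$$

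Call $S\subset b$ a *bond* if $S$ and $b\setminus S$ are both nonempty and connected. For any $a\ge0$,

$$\mathcal E_b^f(\mathbf 1_S)\ge a\,\omega_b(\mathbf 1_S)\text{ for all bonds }S\quad\Longrightarrow\quad\mathcal E^f_b(u)\ge a\,\omega_b(u)\text{ for all }u. \tag{9}$$

To see this, decompose $u$ into its level sets, and each level set into its components. For a component $S$, let $S_1,S_2,\dots$ be the components of $b\setminus S$. Then $\mathbf 1_S$ equals $\sum_i\mathbf 1_{b\setminus S_i}$ up to a constant, and each $b\setminus S_i$ is a bond. The variation $V_b$, and hence $\mathcal E^f_b$, is additive in each of these decompositions, while $\omega_b$ is subadditive.

### A.2 The lower bound

Let $u_I$ attain $D(I)$. Let $r=2^k$, and let $g$ be supported in $[r,N-r]^2$ and constant on the cells of a lattice translate of the grid $r\mathbb Z^2$. Write $\partial g=\sum_Ia_II$, with the grid edges $I$ oriented so that $a_I\ge0$. Then $r\sum_Ia_I=V(g)$. The *bent version* of $g$ is

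$$g^*=g+\sum_Ia_Iu_I .$$

It is supported in $Q$, and it satisfies $\|g^*-g\|_2\le V(g)/8$ and $\|g^*\|_2\le2V(g)$. Since $\partial g^*=\sum_Ia_I(I+\partial u_I)$, (8) gives

$$\mathcal E_Q(g^*)\le X_g:=\sum_Ia_ID(I)-\langle\xi,g\rangle+2|\eta|V(g). \tag{10}$$

For deterministic $g$, the variable $X_g$ is $4V(g)$-Lipschitz and has mean at most $(\tau_k+2)V(g)$.

Take $K=\lfloor N/r\rfloor-2$ and consider the $K^2$ cells in $[r,(K+1)r]^2$. Their noise sums, divided by $r$, are independent standard Gaussians. By (F1), (F4) and a union bound, each of the following has probability at least $0.9$:

- some $g=\pm\mathbf 1_A$, with $A$ a nonempty union of these cells, has $\langle\xi,g\rangle\ge(c\log^{3/4}K-3)V(g)$;
- every oriented side $I$ of these cells has $D(I)\le r(\tau_k+C\sqrt{\log K})$;
- $|\eta|\le2$.

The event $\mathcal E_Q\ge0$ has probability at least $1/2$, so all four events can occur together. Then (10) yields $\tau_k\ge c\log^{3/4}K-C\sqrt{\log K}$. Consequently, for a large enough constant $C_1\ge10$,

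$$\tau_k\ge c\big(1+(n-k)^{3/4}\big)\qquad\text{for }0\le k\le n_1:=\lfloor n-C_1\rfloor .$$

Now let $g=\mathbf 1_R$ for a single one of these cells. With probability at least $1/2$ we have $X_g\le4r(\tau_k+10)$. Also

$$\langle\mathbf 1_R,\,g^*-\overline{g^*}\rangle\ge r^2-r^2/2-8r^3/N\ge r^2/4 .$$

For $f=17(\tau_k+10)\mathbf 1_R/r$, it follows that $\mathcal E_Q^f(g^*)<0$ with probability at least $1/2$. The test that rejects when $\Lambda>\lambda$ has level $\alpha$, so its power is at most $\Phi(\|f\|_2-z)$. Hence $z\le17(\tau_k+10)$. Combining the two estimates,

$$\tau_k\ge c\,\psi_k\qquad(0\le k\le n_1). \tag{11}$$

### A.3 From straight edges to all boundaries

For $\kappa\ge1$, call $k\le n_1$ *$\kappa$-regular* if $\tau_i\le\kappa(1+k-i)\tau_k$ for all $0\le i\le k$. In that case

$$\sum_{i\le q}2^i\tau_i\le C\kappa\,2^q(1+k-q)\,\tau_k\qquad(0\le q\le k). \tag{12}$$

For $x,y\in\mathbb Z^2$, let $[x,y]$ be the path from $x$ to $y$ that runs first horizontally and then vertically. A *link* from $x$ to $y$ is a finitely supported image $u$, with cost $e([x,y];u)$. We have

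$$[x,y]+[y,w]=[x,w]\pm\partial\mathbf 1_R,$$

where $R$ is the possibly empty rectangle with corners $(y_1,x_2)$ and $(w_1,y_2)$. So links $u$ from $x$ to $y$ and $u'$ from $y$ to $w$ can be *composed* into the link $u+u'\pm\mathbf 1_R$ from $x$ to $w$. Its cost is at most the sum of the two costs, plus $\mp\xi(R)$.

For $r=2^j$ and $|y-x|\le2r$, let $F_j(x,y)$ be the least cost of a link from $x$ to $y$ that is supported within distance $10r$ of $x$ and has $\|u\|_2\le10r$. It is $10r$-Lipschitz. Put $\phi_j(y-x)=\mathbb EF_j(x,y)$. The function $\phi_j$ is even in each coordinate: reflect the plane, and change the signs of both $u$ and $\xi$.

The next lemma builds a long straight edge from reflected copies of an oblique one, in the spirit of Russo–Seymour–Welsh arguments in percolation.

**Lemma A.1.** *Let $k$ be $\kappa$-regular and $0\le j\le k-m$, where $m$ is large enough in terms of $\kappa$. Put $r=2^j$ and $h=\lfloor(k-j)/2\rfloor$. Then $\phi_j(v)\ge-Cr$ for all $|v|\le2r$, and*

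$$\phi_j(v)\ge r\,\tau_{j+h}/8\qquad\text{for } r/4\le|v|\le2r .$$

*Proof.* Let $x$ be a lattice point nearest to the center of $Q$. Compose optimal links from $x$ to $x+v$ and back. The result $u$ is supported in $Q$ and has $\|u\|_2\le22r$. By (8),

$$-22r\Delta\le F_j(x,x+v)+F_j(x+v,x)\mp\xi(R)+22r|\eta|,$$

with $R$ deterministic. Taking expectations proves the first claim.

For the second, suppose $v_1\ge r/4$. Negative $v_1$ is covered by evenness, and the case $|v_2|\ge r/4$ is treated in the same way along a vertical segment.

Let $I$ be the segment from $0$ to $(L,0)$, where $L=2^hr$, and put $J=\lfloor L/(2v_1)\rfloor$. Starting from $0$, make $2J$ steps, alternately $(v_1,v_2)$ and $(v_1,-v_2)$. Take an optimal link for each step and compose them in consecutive pairs. This gives $J$ links along $I$. The rest of $I$ has length less than $4r$. Split it into segments $I'$ of distinct lengths $2^i$ with $i\le j+1$, and use $u_{I'}$ on each.

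Let $u$ be the sum of all these links, and count those on the rest of $I$ as one term. There are at most $C2^h$ terms, each of norm at most $Cr$ and supported within $Cr$ of $I$. Since $v_1\ge r/4$, each pixel lies in at most $C$ of their supports. Thus $\|u\|_2\le C2^{h/2}r$, and for large $h$ the image $u$ is admissible in $D(I)$. The rectangles created by composition are deterministic, so taking expectations gives

$$L\tau_{j+h}\le2J\phi_j(v)+\sum_{i\le j+1}2^i\tau_i .$$

By (12) and $\tau_k\le\tau_{j+h}$, the last sum is at most $C\kappa h\,r\,\tau_{j+h}$. This is at most $L\tau_{j+h}/2$ for large $m$. Finally $2J\le L/v_1\le4L/r$. ∎

For $t\ge1$ put $\theta_i=t+\sqrt{n-i}$. Let $\mathcal G_t$ be the event that the following hold for all integers $0\le i\le j\le n$:

- **(E1)** $|\xi(R)|\le C2^i\theta_i$ for every rectangle $R\subset Q$ with sides at most $2^i$;
- **(E2)** $D(I)\le2^i(\tau_i+C\theta_i)$ for every oriented edge $I\subset Q$ of the grid $2^i\mathbb Z^2$;
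- **(E3)** $F_j(x,y)\ge\phi_j(y-x)-C2^j\theta_i$ for all $x,y\in Q\cap2^i\mathbb Z^2$ with $|y-x|\le2^{j+1}$.

Each rectangle in (E1) lies in one of $C4^{n-i}$ fixed squares of side $2^{i+1}$. The maximum of $|\xi(R)|$ over the rectangles in such a square is $2^{i+1}$-Lipschitz. Its mean is at most $C2^i$, by Doob's inequality in each coordinate.

For each $i$ there are therefore at most $C(1+n-i)16^{n-i}$ conditions to check. By (F1), each fails with probability at most $e^{-C'(t^2+n-i)}$, where $C'$ can be made as large as we wish by increasing the constant in (E1)–(E3). We fix that constant so that

$$\mathbb P(\mathcal G_t)\ge1-e^{-t^2/2}. \tag{13}$$

**Lemma A.2.** *For every $\kappa\ge1$ there is an integer $m=m(\kappa)$ with the following property. Let $k$ be $\kappa$-regular, and let $b\subset Q$ be a rectangle with sides at most $2^{k-m}$ and aspect ratio at most $4$. To each bond $S$ of $b$ one can assign a deterministic integer $j=j(S)=j(b\setminus S)\in[0,k-m]$ such that $S$ or $b\setminus S$ lies in a square of side $2^{j+2}$ and, on $\mathcal G_t$,*

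$$\mathcal E_b(\mathbf 1_S)\ge2^j\,(c\,\tau_k+c\,\psi_j-Ct).$$

*In particular $\omega_b(\mathbf 1_S)\le2^{j+2}$.*

*Proof.* **Step 1: the boundary curve.** Let $\gamma$ be the part of $\partial\mathbf 1_S$ that is not on the boundary of $b$, so that $|\gamma|=V_b(\mathbf 1_S)$. Bonds of a planar graph correspond to simple cycles of its dual. Hence $\gamma$ is a simple closed path, or a simple path with both ends on the boundary of $b$.

Let $\Gamma$ be the smallest, possibly degenerate, rectangle containing $\gamma$, and let $\ell$ be its longer side. Define $r=2^j$ by $r/2<\ell\le r$, and let $h$ be as in Lemma A.1.

If $\ell$ is less than the shorter side of $b$, the pixels of $b$ outside $\Gamma$ form a connected set on which $\mathbf 1_S$ is constant. In that case put $\Gamma'=\Gamma$, and otherwise put $\Gamma'=b$. In both cases $\Gamma'$ has sides at most $4r$, and $g=\mathbf 1_S-\varepsilon\mathbf 1_b$ is supported in $\Gamma'$ for some $\varepsilon\in\{0,1\}$. This proves the geometric claim.

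We have $\mathcal E_b(\mathbf 1_S)=\lambda|\gamma|-\langle\xi,g\rangle+\bar g_b\,\xi(b)$. Let $2^i\ge r$ be the least power of two that bounds the sides of $b$. Then $|\bar g_b|\le Cr^24^{-i}$, so (E1) gives $|\bar g_b\,\xi(b)|\le Cr\theta_j$.

**Step 2: at most three links.** Mark two vertices of $\gamma$ on opposite sides of $\Gamma$ at distance $\ell$, and also mark the ends of $\gamma$ if it has any. All marked points lie on the boundary of $\Gamma$. They cut $\gamma$ into at most three simple arcs $\gamma_a$, running from $x_a$ to $y_a$. For one of them, $|y_a-x_a|=\ell$.

Write $\gamma_a=[x_a,y_a]+\partial u_a$ with $u_a$ supported in $\Gamma$. A simple curve from $y_a$ to $x_a$ outside $\Gamma$ closes both $\gamma_a$ and $[x_a,y_a]$ into Jordan curves, and $u_a$ is the difference of their winding numbers. So $|u_a|\le2$ and $\|u_a\|_2\le2r$.

The image $g-\sum_au_a$ is supported in $\Gamma'$ and bounded by $7$. It jumps only across the boundary of $b$ and the paths $[x_a,y_a]$. It is therefore constant on each of the at most $25$ rectangles into which the horizontal and vertical lines through the marked points cut $\Gamma'$. Applying (E1) to these rectangles and using $|\gamma|=\sum_a|\gamma_a|$, we get

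$$\mathcal E_b(\mathbf 1_S)\ge\sum_ae([x_a,y_a];u_a)-Cr\theta_j . \tag{14}$$

**Step 3: moving the ends to a coarse grid.** Put $q=\max\{j-h,0\}$. For a lattice point $x\in Q$, let $x^{(i)}$ be $x$ with both coordinates rounded down to multiples of $2^i$. The path $[x^{(i+1)},x^{(i)}]$ consists of at most two edges $I$ of the grid $2^i\mathbb Z^2$, and the sum of their $u_I$ is a link from $x^{(i+1)}$ to $x^{(i)}$.

Compose these links in the order $i=0,\dots,q-1$. The rectangle created at stage $i$ has sides at most $2^i$. We obtain a link from $x^{(q)}$ to $x$ that is supported within $2^{q+1}$ of $x$ and has norm at most $\frac54 2^q$. By (E1) and (E2), its cost is at most $C\sum_{i<q}2^i(\tau_i+\theta_i)$. The same construction gives a link from $y$ to $y^{(q)}$ with the same bounds.

Compose these links with $u_a$ at its two ends. This creates two rectangles with sides at most $2r$, and the result is admissible in $F_j(x_a^{(q)},y_a^{(q)})$. We have $\sum_{i<q}2^i\theta_i\le Cr\theta_j$. Also $\theta_q\le2\theta_j$, because $h\le n-j$. Thus (E3) gives

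$$e([x_a,y_a];u_a)\ge\phi_j\big(y_a^{(q)}-x_a^{(q)}\big)-C\sum_{i<q}2^i\tau_i-Cr\theta_j .$$

The sum is empty if $q=0$. Otherwise $q=j-h$, and (12) bounds it by $C\kappa h2^{-h}r\,\tau_{j+h}$.

**Step 4: conclusion.** Rounding changes each coordinate of $y_a-x_a$ by at most $2^q-1\le r/4$. So all rounded displacements have length at most $2r$, and one has length at least $r/4$. By Lemma A.1 and (14), for $m$ large in terms of $\kappa$,

$$\mathcal E_b(\mathbf 1_S)\ge r\,\big(\tau_{j+h}/16-C\theta_j\big).$$

Now $\tau_{j+h}\ge\tau_k$. Also $\tau_{j+h}\ge c\psi_{j+h}\ge c\psi_j/2$, by (11) and $h\le(n-j)/2$. Finally, for any $\delta>0$ we have $\sqrt{n-j}\le\delta\psi_j+C_\delta$. Choosing $\delta$ small gives the lemma. ∎

### A.4 From blocks to the whole image

Fix an integer $s\le N/2$ and put $K=\lfloor N/s\rfloor$. Cut $[0,N]$ into $K$ intervals, all of length $s$ except the last, whose length lies in $[s,2s)$. Their products are the *cells* $U$.

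Group the intervals either as $\{1,2\},\{3,4\},\dots$ or as $\{1\},\{2,3\},\dots$, where the last group may be a singleton. Products of these groupings give four partitions of $Q$ into *blocks*, with sides between $s$ and $3s$. Any two adjacent cells lie in a common block. Below, $\sum_b$ runs over the blocks of all four partitions.

Put $\zeta_U=\xi(U)/s$, and let $Z$ be the maximum $G_K$ computed from the $K\times K$ array $\zeta$. The $\zeta_U$ are independent with variances in $[1,4]$. Adding independent noise to bring each variance to $4$, Jensen's inequality gives $\mathbb EZ\le2\mathbb EG_K$. By (6), $Z$ is $2$-Lipschitz in $\xi$, and $Z\le K\max_U|\zeta_U|$.

**Lemma A.3.** *There is an absolute constant $C_2$ such that, for all $f$ and $u$,*

$$\mathcal E^f_Q(u)\ge\frac14\sum_b\Big[\mathcal E_b^f(u)-C_2\big(Z+\|f\|_1/s\big)\,\omega_b(u)\Big].$$

*Proof.* Fix one of the partitions, $\mathcal P$. For a cell $U$ in a block $b\in\mathcal P$, put $v_U=\bar u_b-\bar u$. Dropping the differences between blocks from $V_Q(u)$ gives

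$$\mathcal E_Q^f(u)\ge\sum_{b\in\mathcal P}\mathcal E_b^f(u)-\sum_U\big(s\zeta_U+f(U)\big)v_U .$$

Regard $v$ as a $K\times K$ image extended by zero. The last sum is at most $(sZ+\|f\|_1)V(v)$.

If a cell $U$ lies in a block $b$ of any of the partitions, then $|\bar u_U-\bar u_b|\le\omega_b(u)/s$. Let $U,U'$ be adjacent cells, lying in blocks $b,b'\in\mathcal P$ and in a common block $b''$. Then

$$|v_U-v_{U'}|\le\big(\omega_b(u)+2\omega_{b''}(u)+\omega_{b'}(u)\big)/s .$$

Each block occurs in boundedly many such inequalities, and $v$ has mean zero when cells are weighted by area. So (6) gives $V(v)\le Cs^{-1}\sum_b\omega_b(u)$. Averaging over the four partitions completes the proof. ∎

### A.5 The upper bound

Let $\rho=\max_{0\le i\le n_1}\tau_i/\psi_i$, and let $k$ attain the maximum. By (5), $k$ is $1$-regular. Put $m=m(1)$. If $k<m+2$, then $\tau_k\le\lambda\le C\psi_0\le C\psi_k$, and $\rho\le C$.

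Otherwise use the blocks with $s=2^{k-m-2}$, and take $t=t_\alpha\le3\psi_k$. By (13), (F1) and (F4), with probability at least $1-\alpha/10$ the event $\mathcal G_t$ holds and $Z\le C\psi_k$. On this event, Lemma A.2 gives

$$\mathcal E_b(\mathbf 1_S)\ge2^j(c\rho-C)\psi_k$$

for every bond of every block. If $\rho$ exceeded a suitable absolute constant, the right side would be at least $C_2Z\,\omega_b(\mathbf 1_S)$. By (9) and Lemma A.3, we would then have $\mathcal E_Q\ge0$. This would give $\mathbb P(\Lambda(\xi)\le\lambda)\ge1-\alpha/10$, contrary to Definition 1.

Hence $\rho\le C$. With (7), (11) and $\lambda\ge\tau_0$, this proves Theorem 2.1. ∎

## Appendix B. Proof of Theorem 3.1

**Part (a).** By Theorem 2.1 and (5), every $k\le n_1$ is $\kappa$-regular for one absolute constant $\kappa$. Apply Lemma A.2 with $t=2$. By (11), we can choose $k$ with $n-k$ bounded by a constant and with $c\tau_k\ge Ct$ in that lemma. Use the blocks with $s=2^{k-m-2}$. Then $s\ge cN$, and the number of cells is bounded.

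Let $\mathcal H$ be the event that

$$\mathcal E_b(\mathbf 1_S)\ge c_2\,2^{j(S)}\psi_{j(S)}\quad\text{for every bond $S$ of every block $b$},$$

where $c_2$ is the constant $c$ of Lemma A.2. This event contains $\mathcal G_2$, so it has probability at least $1/2$. It is convex in $\xi$. It is also symmetric, because replacing $S$ by $b\setminus S$ changes the sign of the noise term. For any fixed $\delta>0$, repeated use of (F3) shows that

$$\mathcal H'=\mathcal H\cap\{\max_U|\zeta_U|\le\delta\}$$

has probability at least some $\beta>0$ that depends only on $\delta$.

Suppose $\|f\|_\psi\le c_0$, so that $\|f\|_1\le c_0N\psi(N)$. For a bond $S$ put $r=2^{j(S)}$, and let $S'$ be one of $S$, $b\setminus S$ that lies in a square of side $4r$. Then

$$|\mathcal E_b^f(\mathbf 1_S)-\mathcal E_b(\mathbf 1_S)|\le\sum_{p\in S'}|f_p|+\frac{16r^2}{s^2}\|f\|_1\le Cc_0\,r\,\psi(r).$$

If $c_0$ is small, then on $\mathcal H$,

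$$\mathcal E_b^f(\mathbf 1_S)\ge\tfrac12c_2\,r\psi(r)\ge\tfrac18c_2\,\psi(N)\,\omega_b(\mathbf 1_S).$$

On $\mathcal H'$ we also have $Z+\|f\|_1/s\le C(\delta+c_0)\psi(N)$. Fix $\delta$ and $c_0$ small enough. Then (9) and Lemma A.3 give $\mathcal E_Q^f\ge0$ on $\mathcal H'$. Thus

$$\mathbb P(\Lambda(\xi+f)\le\lambda)\ge\beta\qquad\text{whenever }\|f\|_\psi\le c_0 .$$

Now let $\varepsilon=\|f\|_\psi/c_0\in(0,1]$; the case $f=0$ is Definition 1. Apply (F2) between the images $0$ and $f/\varepsilon$:

$$\Phi^{-1}\big(\mathbb P(\Lambda(\xi+f)\le\lambda)\big)\ge(1-\varepsilon)z+\varepsilon\,\Phi^{-1}(\beta)\ge z-C(1+z)\|f\|_\psi .$$

**Part (b).** We first construct a test image. Let $R\subset[N/4,3N/4]^2$ be a square of side $\ell$, and let $t\ge1$. We claim that with probability at least $1-2e^{-t^2/2}$ there is $u:Q\to[0,1]$ such that

$$u=1\text{ on }R,\qquad \|u\|_1\le\tfrac94\ell^2,\qquad \mathcal E_Q(u)\le C\ell\,(\psi(\ell)+t). \tag{15}$$

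If $\ell<2^{C_1}$, take $u=\mathbf 1_R$ and use (7) and (5).

Otherwise let $r=2^k$ be the largest power of two not exceeding $2^{-C_1}\ell$. Let $R'\supset R$ be a square whose side is a multiple of $r$ and whose sides lie between $r$ and $2r$ outside those of $R$. For $g=\mathbf 1_{R'}$, the bent version $g^*$ equals $1$ on $R$ and vanishes beyond distance $3r$ from $R$.

Let $u$ be $g^*$ truncated to $[0,1]$. Both $u$ and $g^*-u$ are nondecreasing functions of $g^*$, so their variations add up to that of $g^*$. By (8) and (10),

$$\mathcal E_Q(u)=\mathcal E_Q(g^*)-\mathcal E_Q(g^*-u)\le X_g+2\Delta V(g).$$

We have $V(g)\le6\ell$, and $\tau_k\le C\psi(\ell)$ by Theorem 2.1 and (5). So (F1) gives (15).

Since $f\ge0$, this image satisfies

$$\langle f,u-\bar u\rangle\ge f(R)-\tfrac94(\ell/N)^2\|f\|_1 . \tag{16}$$

Let $R_0$ be the largest square in $[N/4,3N/4]^2$, and consider a square that attains $\|f\|_\psi$. There are two cases.

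- If its side is at most $N/4$, translate it into $R_0$ without lowering its sum, and call it $R$. As $\|f\|_1\le\|f\|_\psi N\psi(\ell)$, the right side of (16) is at least $\frac7{16}f(R)$.
- Otherwise take $R=R_0$. Then $f(R)=\|f\|_1\ge\|f\|_\psi N\psi(N)/4$ and $\ell\le N/2$. Again the right side of (16) is at least $\frac7{16}f(R)$.

In both cases $\langle f,u-\bar u\rangle\ge c\|f\|_\psi\,\ell\psi(\ell)$. Take $t=c'\|f\|_\psi\psi(\ell)$ with $c'$ small. If $\|f\|_\psi$ exceeds a large constant, (15) implies $\mathcal E_Q^f(u)<0$. So $\hat f$ is constant with probability at most $2e^{-t^2/2}$. Since $\psi(\ell)\ge1+z$, part (b) follows. ∎

## Appendix C. Proof of Theorem 3.2

We may assume $\bar f=0$, so that $|f|\le H$. Extend $f$ by zero and put $W=\|Bf\|_1$. By (6), $\|f\|_2\le V(f)\le CW$.

The centered estimate $\hat u=\hat f-\bar{\mathbf y}$ minimizes $\frac12\|u-f\|_2^2+\mathcal E_Q(u)$, and $\|\hat f-f\|_2^2=\eta^2+\|\hat u-f\|_2^2$. By (8), $\mathcal E_Q(\hat u)\ge-\Delta(\|\hat u-f\|_2+\|f\|_2)$. Therefore every $u$, even one that depends on the noise, satisfies

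$$\tfrac14\|\hat u-f\|_2^2\le\Delta^2+C\Delta W+\tfrac12\|u-f\|_2^2+\mathcal E_Q(u). \tag{17}$$

The first two terms on the right have expectation at most $C(1+W)$. It remains to choose $u$.

If $\ell_f<2^{C_1}$, take $u=f$. Then $\mathbb E\,\mathcal E_Q(f)=\lambda W\le C\psi(\ell_f)W$.

Otherwise let $r=2^k$ be the largest power of two not exceeding $2^{-C_1}\ell_f$, so that $Hr\le1$. Let $Q'$ be the union of the cells of $r\mathbb Z^2$ contained in $[r,N-r]^2$. Let $g$ be obtained by averaging $f\mathbf 1_{Q'}$ over each cell. Neither restriction to a rectangle nor averaging over cells increases $V$, so $V(g)\le CW$.

The frame $Q\setminus Q'$ is covered by $6r$ rows and columns, and on each of them the sum of $|f|$ is at most $V(f)$. With the Poincaré inequality on the cells, this gives $\|g-f\|_1\le CrW$. Hence $\|g-f\|_2^2\le CHrW\le CW$.

Take $u=g^*$. The supports of the $u_I$ have bounded overlap, and $a_I\le2H$, so

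$$\|g^*-g\|_2^2\le C\sum_Ia_I^2r^2\le CHr\,V(g)\le CW .$$

By (10), $\mathcal E_Q(g^*)\le X_g$. By Theorem 2.1 and (5), $\mathbb EX_g\le(\tau_k+2)V(g)\le C\psi(\ell_f)W$. Taking expectations in (17) proves the theorem. ∎

## Appendix D. Proof of Corollary 3.3

A square of side $\ell'$ carries mass at most $\mu\min\{\ell,\ell'\}^2$. If $\ell'\le\ell$, then $\psi(\ell')\ge\psi(\ell)$. If $\ell'\ge\ell$, then $\ell\psi(\ell)\le C\ell'\psi(\ell')$ by (5). Hence $\|f\|_\psi\le CT$.

*Lower bound.* Put $\varepsilon=\min\{1,c/T\}$ with $c$ small. By Theorem 3.1(a), the data $\xi+\varepsilon f$ are fitted by a constant with probability at least $\Phi(-1/2)$, at every threshold $\lambda'\ge\lambda$. The map from centered data to centered TV estimate is a proximal map, so it is $1$-Lipschitz. On that event, therefore, $\|\hat f_{\lambda'}-\bar{\mathbf y}\|_2\le(1-\varepsilon)\|f-\bar f\|_2$. It follows that

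$$\|\hat f_{\lambda'}-f\|_2\ge\varepsilon\|f-\bar f\|_2\ge\varepsilon\|f\|_2/\sqrt2,$$

where the last step uses $\ell^2\le N^2/2$.

*Upper bound.* Put $\nu=\|f\|_2=T\psi(\ell)\ge1$. Then $\|Bf\|_1\le P\nu$ and $\ell_f=\max\{1,\ell/\nu\}$. By (5),

$$\psi(\ell_f)\le\psi(\ell)+\log_2^{3/4}\nu\le2\psi(\ell)+\log_2^{3/4}T .$$

Theorem 3.2 now bounds the relative risk by $C\nu^{-2}+CP\psi(\ell_f)/\nu\le CP\,T^{-1}\log_2^{3/4}(2T)$. ∎
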